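# A Short Convergence Proof for the Proximal Interior Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the main convergence theorem of Chouzenoux, Corbineau and Pesquet for their proximal interior point algorithm (PIPA). We keep their hypotheses: the problem is convex and strictly feasible, its solution set is nonempty and bounded, its smooth data have locally Lipschitz gradients, and the inner tolerances are negligible compared with the vanishing barrier parameters. The primal and dual sequences each converge when the corresponding solution is unique. Under strict complementarity, the dual sequence converges to the analytic center of the dual solution set. The primal sequence then converges to the primal analytic center, provided that the constraint map is affine and injective or has a strictly convex component. The proof compares each iterate with each solution through one continuous function, the product over all constraints of the multiplier plus the slack. Finite termination of the inner loop is also proved.

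**Keywords** Interior point methods, proximity operator, forward-backward algorithm, line search, analytic center, strict complementarity

## 1 Introduction

Barrier methods replace a constrained convex problem by a family of problems whose solutions are strictly feasible [2, 3]. If the original problem has several solutions, one may ask which of them is selected as the barrier is removed. For the logarithmic barrier, under strict complementarity and suitable regularity, the classical answer is the *analytic center* of the solution set [4, 5].

Chouzenoux, Corbineau and Pesquet [1] proved such a result for PIPA, a method that allows a nonsmooth objective and solves each barrier problem inexactly by variable metric forward-backward steps. Including the proof that the method is well defined, their main result [1, Theorem 4] rests on nine lemmas, three corollaries, two propositions and two earlier theorems.

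In this note we prove that result at full strength, together with the two earlier theorems, using two short lemmas. The main simplification comes from the function

$$\Pi(x,\lambda)=\prod_{i=1}^p\big(\lambda^{(i)}-c_i(x)\big),$$

where $c_i(x)\le 0$ are the constraints and $\lambda^{(i)}$ are their multipliers. Under the standing assumptions of [1], the value of $\Pi$ at an iterate is at least its value at any given primal-dual solution, up to a factor tending to one. Every cluster point therefore maximizes $\Pi$ over the solution set. The additional hypotheses of the theorem serve only to identify this maximizer and to show that it is unique. No result of [1] is used, and neither is the strong duality theorem or the Karush–Kuhn–Tucker (KKT) theorem.

Section 2 recalls the problem and the algorithm, and compares our argument with earlier ones. The results are stated in Section 3.1. The inner loop is treated in Section 3.2 and the outer loop in Section 3.3. Section 4 concludes.

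## 2 Proximal interior point method

### 2.1 Notation and definitions

We write $\Gamma_0(\mathbb R^n)$ for the proper, convex, lower semicontinuous (lsc) functions on $\mathbb R^n$, and $\partial$ for the convex subdifferential. Inequalities between vectors are componentwise. For a symmetric positive definite matrix $A$, let $\|x\|_A^2=\langle x,Ax\rangle$. For $h\in\Gamma_0(\mathbb R^n)$, the point $y=\operatorname{prox}^A_h(x)$ is the minimizer of $h+\frac12\|\cdot-x\|_A^2$. It is characterized by $A(x-y)\in\partial h(y)$.

We need one further textbook fact.

**Fact 1** [9, Theorems 23.4 and 24.7] *Let $h\in\Gamma_0(\mathbb R^n)$ and let $K$ be a compact subset of the interior of $\operatorname{dom}h$. Then $h$ is Lipschitz on $K$, and the sets $\partial h(x)$, $x\in K$, are nonempty and uniformly bounded.*

### 2.2 Optimization problem and assumptions

Let $c=(c_1,\dots,c_p)$ with $p\ge1$. The problem is

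$$\mathcal P_0:\qquad \text{minimize } F(x)=f(x)+g(x)\quad\text{subject to } c(x)\le0 .$$

Let $\mathcal S_P$ be its solution set and let $\mathcal D=\{x\in\mathbb R^n\mid c(x)<0\}$. The three assumptions in this note are Assumptions 1, 2 and 4 of [1].

**Assumption 1**

(i) $\mathcal S_P$ is nonempty and bounded.

(ii) $f,g,c_1,\dots,c_p\in\Gamma_0(\mathbb R^n)$, $F$ is bounded below, $\mathcal D$ is nonempty and open, and $\overline{\mathcal D}\subset\operatorname{dom}f\subset\operatorname{dom}g$.

(iii) $g,c_1,\dots,c_p$ are differentiable at each point of $\overline{\mathcal D}$, with gradients that are Lipschitz on compact subsets of $\overline{\mathcal D}$.

The feasible set equals $\overline{\mathcal D}$. Indeed, it is closed, and the open segment from a feasible point to a point of $\mathcal D$ lies in $\mathcal D$.

The barrier is $\mathcal B=-\sum_i\ln(-c_i)$ on $\mathcal D$ and $+\infty$ elsewhere. It is lsc, since each summand is a nondecreasing, continuous, extended-valued function of an lsc function. For $\mu>0$, put

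$$\varphi_\mu=g+\mu\mathcal B,\qquad \Psi_\mu=f+\varphi_\mu .$$

Let $\Omega$ be the set where $F$ and all the $c_i$ are finite. For $\lambda\ge0$, the Lagrangian and the dual function are

$$\mathcal L(x,\lambda)=F(x)+\langle\lambda,c(x)\rangle\quad(x\in\Omega),\qquad d(\lambda)=\inf_{x\in\Omega}\mathcal L(x,\lambda),$$

with $\mathcal L(x,\lambda)=+\infty$ for $x\notin\Omega$. Let $\mathcal S_D$ be the set of maximizers of the concave function $d$ over $\lambda\ge 0$. The set $\mathcal S=\mathcal S_P\times\mathcal S_D$ is convex.

### 2.3 PIPA algorithm

Fix $\delta,\theta\in\,]0,1[$ and $\bar\gamma>0$.

**Algorithm 1 (inner loop).** The inputs are $u_0\in\mathcal D$, $\mu>0$, $\epsilon>0$ and $0<\underline\nu\le\bar\nu$. For $k=0,1,\dots$:

1. Choose a symmetric matrix $A_k$ with eigenvalues in $[\underline\nu,\bar\nu]$.
2. For $\gamma=\bar\gamma,\bar\gamma\theta,\bar\gamma\theta^2,\dots$, compute $y=\operatorname{prox}^{A_k}_{\gamma f}\big(u_k-\gamma A_k^{-1}\nabla\varphi_\mu(u_k)\big)$, until
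$$\varphi_\mu(y)-\varphi_\mu(u_k)-\langle\nabla\varphi_\mu(u_k),y-u_k\rangle\le\frac{\delta}{\gamma}\|y-u_k\|_{A_k}^2. \tag{1}$$
3. Set $u_{k+1}=y$, $\gamma_k=\gamma$, and
$$r_{k+1}=\gamma_k^{-1}A_k(u_k-u_{k+1})-\nabla\varphi_\mu(u_k)+\nabla\varphi_\mu(u_{k+1}).$$
4. If $\|r_{k+1}\|<\epsilon$, return $(u_{k+1},r_{k+1})$.

**Algorithm 2 (PIPA).** Start from $x_0\in\mathcal D$. For $j=1,2,\dots$, run Algorithm 1 from $x_{j-1}$ with parameters $\mu_j$, $\epsilon_j$ and any $0<\underline\nu_j\le\bar\nu_j$. Call the output $(x_j,v_j)$, and set

$$\lambda_j^{(i)}=-\frac{\mu_j}{c_i(x_j)}\qquad(1\le i\le p). \tag{2}$$

Compared with [1], the index of the parameters is shifted by one, so that $x_j$ corresponds to $\mu_j$.

**Assumption 2** The numbers $\mu_j$ and $\epsilon_j$ are positive, $\mu_j\to0$, and $\epsilon_j/\mu_j\to0$.

### 2.4 Related works

The line search (1) was studied by Salzo [6]. Its analysis in [1] invokes a theorem on barrier level sets [10], the limit of a resolvent as the stepsize vanishes, a monotonicity property of the forward-backward residual [11], and an estimate from [6]. Termination of the search and the lower bound on the stepsizes are proved there separately. Here both follow from the single estimate (5). As in [1], we confine the inner iterates to a compact part of $\mathcal D$ and use sufficient decrease. Related local arguments appear in the nonconvex method of De Marchi and Themelis [7], which Azmi and De Marchi extended to Hilbert spaces [8].

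For the outer loop, our starting point (6) is an inexact form of the classical bound $p\mu$ on the duality gap along the central path; see [2] and [3, Section 11.2.2]. It replaces the recession argument, the proximal fixed point argument and the subdifferential monotonicity argument of [1, Section 3.4].

The identification of the limit of the central path goes back to McLinden [4]; see also Monteiro and Zhou [5]. The usual argument, followed in [1, Section 3.4.3], bounds a sum of $2p$ ratios and applies the arithmetic-geometric mean inequality. We borrow both ingredients. In that argument, however, some denominators tend to zero. One must choose a comparison solution of maximal support, discard the vanishing terms, and show that the remaining denominators have positive limits. In [1], the existence of the centers is also proved separately.

We instead merge the two ratios attached to each constraint and apply the mean inequality *before* taking limits. This gives an inequality between two values of a continuous function. Passing to the limit then needs no information about supports, and it yields the existence of a maximizer as well. The sum of multiplier and slack is a customary way to express strict complementarity (see, e.g., [12, Definition 3]). Our contribution is to use it along the iterates, in Lemma 2.

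## 3 Convergence analysis

### 3.1 Main results

The first two statements cover Theorems 1 and 3 of [1].

**Theorem 1** *Under Assumption 1, each line search in Algorithm 1 ends, and the algorithm stops after finitely many iterations. Its output $(x,v)$ satisfies*

$$x\in\mathcal D,\qquad\|v\|<\epsilon,\qquad v-\nabla\varphi_\mu(x)\in\partial f(x). \tag{3}$$

**Theorem 2** *Under Assumptions 1 and 2, every sequence $(x_j,\lambda_j)_{j\ge1}$ generated by Algorithm 2 is bounded. Its cluster points belong to $\mathcal S$ and are saddle points of $\mathcal L$.*

To state the main theorem, let

$$J_P=\{i\mid c_i(x)<0\text{ for some }x\in\mathcal S_P\},\qquad J_D=\{i\mid\lambda^{(i)}>0\text{ for some }\lambda\in\mathcal S_D\}.$$

*Strict complementarity* means that $J_P\cup J_D=\{1,\dots,p\}$. An *analytic center* of $\mathcal S_P$, respectively of $\mathcal S_D$, is a minimizer of

$$-\sum_{i\in J_P}\ln(-c_i(x)),\qquad\text{respectively}\qquad-\sum_{i\in J_D}\ln\lambda^{(i)},$$

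among the points of that set at which the logarithms are finite. Empty sums are zero.

**Assumption 3** Either $c(x)=Mx+m$ with $M$ injective, or at least one $c_i$ is strictly convex.

**Theorem 3** *Suppose that Assumptions 1 and 2 hold, and let $(x_j,\lambda_j)_{j\ge1}$ be generated by Algorithm 2.*

(i) *If $\mathcal S_P$ is a singleton, then $(x_j)$ converges to its element. If $\mathcal S_D$ is a singleton, then $(\lambda_j)$ converges to its element.*

(ii) *Suppose that strict complementarity holds. Then $\mathcal S_D$ has a unique analytic center, and $(\lambda_j)$ converges to it. If Assumption 3 also holds, then $\mathcal S_P$ has a unique analytic center, and $(x_j)$ converges to it.*

This contains [1, Theorem 4], where Assumption 3 is imposed for the dual conclusion of (ii) as well.

### 3.2 Well-definedness of Algorithm 1

#### 3.2.1 Preliminary result

The following standard growth property provides the compactness needed in both loops.

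**Lemma 1** *Under Assumption 1, there are $a>0$ and $b\in\mathbb R$ such that $F(x)\ge a\|x\|-b$ for all $x\in\overline{\mathcal D}$.*

*Proof* Take $x^*\in\mathcal S_P$ and $R>0$ such that $\mathcal S_P$ lies in the open ball of center $x^*$ and radius $R$. The lsc function $F-F(x^*)$ is positive on the compact, possibly empty, set $\{x\in\overline{\mathcal D}\mid\|x-x^*\|=R\}$. Hence it is at least $aR$ there, for some $a>0$.

If $x\in\overline{\mathcal D}$ and $t=\|x-x^*\|\ge R$, convexity gives

$$aR\le F\Big(x^*+\frac Rt(x-x^*)\Big)-F(x^*)\le\frac Rt\big(F(x)-F(x^*)\big).$$

Thus $F(x)\ge F(x^*)+a(t-R)$. This also holds when $t<R$, by optimality of $x^*$. Take $b=a(R+\|x^*\|)-F(x^*)$. $\square$

#### 3.2.2 Proof of Theorem 1

The tangent inequalities for the $c_i$ at $u_0$ give $\beta>0$ such that $-c_i(x)\le\beta(1+\|x\|)$ for all $i$ and $x$. By Lemma 1,

$$\Psi_\mu(x)\ge a\|x\|-b-p\mu\ln\big(\beta(1+\|x\|)\big).$$

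So the lsc function $\Psi_\mu$ is bounded below, and $K=\{x\mid\Psi_\mu(x)\le\Psi_\mu(u_0)\}$ is a compact subset of the open set $\mathcal D$. Choose $\rho>0$ such that $K_\rho=\{x\mid\operatorname{dist}(x,K)\le\rho\}\subset\mathcal D$.

On $K_\rho$, each $c_i$ is Lipschitz by Fact 1 and is bounded away from zero. By Assumption 1(iii), $\nabla\varphi_\mu=\nabla g-\mu\sum_i\nabla c_i/c_i$ is therefore Lipschitz on $K_\rho$, with some constant $L>0$. Fact 1 also gives $G>0$ such that every $u\in K$ has a subgradient $\xi\in\partial f(u)$ with $\|\xi+\nabla\varphi_\mu(u)\|\le G$.

Suppose that $u_k\in K$, as is the case for $k=0$. The trial point $y$ with stepsize $\gamma$ satisfies

$$\gamma^{-1}A_k(u_k-y)-\nabla\varphi_\mu(u_k)\in\partial f(y). \tag{4}$$

The subgradient inequalities for $f$, first at $y$ and then at $u_k$, give

$$\gamma^{-1}\|y-u_k\|_{A_k}^2\le f(u_k)-f(y)-\langle\nabla\varphi_\mu(u_k),y-u_k\rangle\le G\|y-u_k\|. \tag{5}$$

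In particular, $\|y-u_k\|\le\gamma G/\underline\nu$. Put $\hat\gamma=\underline\nu\min\{\rho/G,\,2\delta/L\}$. If $\gamma\le\hat\gamma$, the segment $[u_k,y]$ lies in $K_\rho$. Integrating the gradient along it bounds the left side of (1) by $\frac L2\|y-u_k\|^2$, so (1) holds. The line search therefore ends, with

$$\gamma_k\ge\underline\gamma:=\min\{\bar\gamma,\theta\hat\gamma\}.$$

Adding (1) to the first inequality in (5) yields

$$\Psi_\mu(u_{k+1})\le\Psi_\mu(u_k)-\frac{(1-\delta)\underline\nu}{\bar\gamma}\|u_{k+1}-u_k\|^2 .$$

Hence $u_{k+1}\in K$, and by induction these estimates hold at every iteration.

If the algorithm never stopped, summing the last inequality would give $\|u_{k+1}-u_k\|\to0$. Then

$$\|r_{k+1}\|\le(\bar\nu/\underline\gamma+L)\|u_{k+1}-u_k\|\to0,$$

so the stopping test would be met, a contradiction. Finally, (3) follows from $K\subset\mathcal D$, the stopping test and (4). $\square$

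### 3.3 Convergence analysis of Algorithm 2

Assumptions 1 and 2 are in force from now on. In particular, $\epsilon_j\to0$. By (2) and (3),

$$v_j-\nabla g(x_j)-\sum_{i=1}^p\lambda_j^{(i)}\nabla c_i(x_j)\in\partial f(x_j).$$

Add the corresponding subgradient inequality to the tangent inequalities at $x_j$ for $g$ and for each $\lambda_j^{(i)}c_i$. This gives $\mathcal L(x,\lambda_j)\ge\mathcal L(x_j,\lambda_j)+\langle v_j,x-x_j\rangle$. Since $\mathcal L(x_j,\lambda_j)=F(x_j)-p\mu_j$, we obtain

$$(\forall x\in\Omega)\qquad F(x_j)\le\mathcal L(x,\lambda_j)+p\mu_j+\epsilon_j\|x-x_j\|. \tag{6}$$

#### 3.3.1 Proof of Theorem 2

Take $x=x_0$ in (6) and apply Lemma 1:

$$(a-\epsilon_j)\|x_j\|+\sum_{i=1}^p\lambda_j^{(i)}|c_i(x_0)|\le F(x_0)+b+p\mu_j+\epsilon_j\|x_0\|.$$

The right side is bounded, $a-\epsilon_j\to a>0$, $\lambda_j>0$, and each $|c_i(x_0)|$ is positive. So both $(x_j)$ and $(\lambda_j)$ are bounded.

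Let $(\bar x,\bar\lambda)$ be a cluster point. Then $\bar x\in\overline{\mathcal D}$ and $\bar\lambda\ge0$. For fixed $x\in\Omega$, pass to the limit in (6) along a subsequence converging to this point. Since $F$ is lsc, we get $F(\bar x)\le\mathcal L(x,\bar\lambda)$. Hence $F(\bar x)\le d(\bar\lambda)$.

On the other hand, the definitions give

$$d(\lambda)\le\mathcal L(x,\lambda)\le F(x)\qquad(x\in\overline{\mathcal D},\ \lambda\ge0).$$

It follows that $(\bar x,\bar\lambda)\in\mathcal S$ and that the primal and dual optimal values coincide. Both of these inequalities are thus equalities on $\mathcal S$. Consequently, every $(x,\lambda)\in\mathcal S$ satisfies

$$\mathcal L(x,\lambda')\le F(x)=\mathcal L(x,\lambda)\le\mathcal L(x',\lambda)\qquad(x'\in\mathbb R^n,\ \lambda'\ge0), \tag{7}$$

which is the saddle point property. $\square$

*Remark 1* If some $c_i$ takes the value $+\infty$, one could instead define $\mathcal L$ outside $\Omega$ by the rule $0\cdot\infty=0$. The two Lagrangians are convex in $x$ and agree near each feasible point, where the $c_i$ are finite by differentiability. They therefore have the same saddle points. Since saddle points exist, they also have the same dual solutions.

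#### 3.3.2 A product inequality

For $z=(x,\lambda)\in\overline{\mathcal D}\times[0,+\infty[^p$, define

$$w_i(z)=\lambda^{(i)}-c_i(x),\qquad\Pi(z)=\prod_{i=1}^pw_i(z).$$

Each $w_i$ is nonnegative, concave and continuous on this set. Write $z_j=(x_j,\lambda_j)$.

**Lemma 2** *Under Assumptions 1 and 2, for every $z=(x,\lambda)\in\mathcal S$ and every $j\ge1$,*

$$\Pi(z)\le\Big(1+\frac{\epsilon_j\|x-x_j\|}{p\mu_j}\Big)^p\,\Pi(z_j). \tag{8}$$

*Proof* By (7), $F(x)\le\mathcal L(x_j,\lambda)$. Adding this to (6) cancels the values of $F$ and leaves

$$-\langle\lambda,c(x_j)\rangle-\langle\lambda_j,c(x)\rangle\le p\mu_j+\epsilon_j\|x-x_j\|.$$

Divide by $\mu_j$ and use (2). Since $w_i(z_j)$ exceeds both of the positive numbers $\lambda_j^{(i)}$ and $-c_i(x_j)$, we get

$$\sum_{i=1}^p\frac{w_i(z)}{w_i(z_j)}\le\sum_{i=1}^p\Big(\frac{\lambda^{(i)}}{\lambda_j^{(i)}}+\frac{-c_i(x)}{-c_i(x_j)}\Big)\le p+\frac{\epsilon_j}{\mu_j}\|x-x_j\|.$$

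The arithmetic-geometric mean inequality, applied to the $p$ nonnegative terms on the left, gives (8). $\square$

#### 3.3.3 Proof of Theorem 3

A bounded sequence with only one cluster point converges, so (i) follows from Theorem 2. We prove (ii) in three steps.

*Cluster points maximize $\Pi$.* Cluster points of $(z_j)$ exist and lie in $\mathcal S$. For fixed $z\in\mathcal S$, the factor in (8) tends to $1$, because $(x_j)$ is bounded and $\epsilon_j/\mu_j\to0$. By continuity, every cluster point maximizes $\Pi$ over $\mathcal S$. Let $\Pi^*$ be the maximum value.

*The maximizers are the pairs of analytic centers.* By strict complementarity, each $w_i$ is positive at some point of $\mathcal S$. Being concave and nonnegative, all the $w_i$ are positive at the average of these $p$ points. Thus $\Pi^*>0$.

The equality in (7) gives $\lambda^{(i)}c_i(x)=0$ for all $i$, all $x\in\mathcal S_P$ and all $\lambda\in\mathcal S_D$. So $J_P$ and $J_D$ are disjoint, and they partition $\{1,\dots,p\}$. For $z=(x,\lambda)\in\mathcal S$, we therefore have

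$$\big(-c_i(x),\lambda^{(i)}\big)=\begin{cases}(w_i(z),0)&\text{if } i\in J_P,\\ (0,w_i(z))&\text{if } i\in J_D.\end{cases} \tag{9}$$

In particular,

$$\Pi(z)=\prod_{i\in J_P}(-c_i(x))\cdot\prod_{i\in J_D}\lambda^{(i)} .$$

Since $\mathcal S=\mathcal S_P\times\mathcal S_D$ and $\Pi^*>0$, the point $z$ maximizes $\Pi$ exactly when $x$ and $\lambda$ maximize their respective factors, and both of these maxima are positive. Taking logarithms, this says that $x$ and $\lambda$ are analytic centers.

*Uniqueness.* Let $z=(x,\lambda)$ and $z'=(x',\lambda')$ be maximizers, and let $z''\in\mathcal S$ be their midpoint. For each $i$,

$$w_i(z'')\ge\frac{w_i(z)+w_i(z')}{2}\ge\sqrt{w_i(z)\,w_i(z')}>0 .$$

The product of the square roots is $\Pi^*$, whereas $\Pi(z'')\le\Pi^*$. Hence both weak inequalities are equalities for every $i$, which forces $w_i(z)=w_i(z')=w_i(z'')$. By (9),

$$\lambda=\lambda'\qquad\text{and}\qquad c(x)=c(x')=c\Big(\frac{x+x'}{2}\Big).$$

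So the dual analytic center is unique. It is the only cluster point of the bounded sequence $(\lambda_j)$, which therefore converges to it.

Under either alternative of Assumption 3, the equalities for $c$ force $x=x'$. The primal analytic center is then unique as well, and $(x_j)$ converges to it. $\square$

## 4 Conclusion

We have reproved the main convergence theorem of [1] under its original hypotheses. Estimate (5) controls the inner loop, estimate (6) gives boundedness and optimality of cluster points, and its consequence (8) identifies the limit. Section 3.3 uses the inner loop only through (3), so Theorems 2 and 3 hold, under the same assumptions, for any inner solver whose output satisfies that condition. The linear rate of the inner loop for a special class of problems [1, Theorem 2] is a separate result, which is neither needed nor revisited here.
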